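# A short proof of asymptotic normality in the three-platform calibration of gene expression data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene expression measurements from qRT-PCR, microarray and RNA-Seq can be put on a common scale by a system of three functional measurement error models. Sun, Kuczek and Zhu showed that closed-form estimates of the seven structural parameters of this system are jointly asymptotically normal. In this article, we give a short proof under the same hypotheses. It consists of three exact identities, one orthogonal transformation and the central limit theorem for i.i.d. vectors. No estimate is differentiated, and the full covariance matrix is read off from sums of independent normal variables. We then deduce the limit laws of the calibrated expression levels and a precise form of their variance expansions.

## 1. Introduction

The expression level of a gene can be measured by several technologies, each with its own origin, scale and noise. When none of them is exact, relating them to one another is a problem of *comparative calibration*. Sun, Kuczek and Zhu (2014), henceforth SKZ, treated qRT-PCR, microarray and RNA-Seq in this way, with the true levels regarded as fixed unknowns. Their main result, Proposition 1, is the joint asymptotic normality of the estimated intercepts, slopes and error variances. Their Proposition 2 describes the resulting estimates of the expression levels.

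The three-instrument problem has a long history. Grubbs (1948) estimated the error variances from products of differences between instruments that share a scale. Barnett (1969) allowed unknown scales and obtained the estimates used here, assuming normally distributed true values. Fuller (1987, Sections 1.4–1.5) discussed the model in terms of instrumental variables and factor analysis. That the limit theory of factor analysis extends to fixed factors is known in much greater generality [Amemiya, Fuller and Pantula (1987), Anderson and Amemiya (1988)]. In geophysics the method is called triple collocation [Stoffelen (1998), Zwieback et al. (2012)]. There it is known that Barnett's variance estimate equals Grubbs's after the data are rescaled by the *estimated* slopes [Gruber et al. (2016)].

The direct route to Proposition 1 is the delta method. One proves a central limit theorem for nine sample moments of nonidentically distributed observations, computes their $9\times9$ covariance matrix, and multiplies it on both sides by a $7\times9$ Jacobian. The general theorems of factor analysis rest instead on Taylor expansions of implicitly defined estimates.

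In this article, we avoid both computations by rescaling with the *true* slopes. One row operation and one column operation on a $2\times2$ determinant then express Barnett's variance estimate as Grubbs's estimate, which is free of the expression levels, minus an explicit term of order $n^{-1}$. The slopes are handled by the usual instrumental variable identity. The orthogonal reduction familiar from normal regression leaves only i.i.d. sums. These tools are classical, and our contribution is the short argument that results from combining them.

Section 2 gives the models and the two propositions, and Section 3 contains a brief discussion. The complete proofs follow in the supplementary material at the end of the article, with the main proof in Section S.1.

## 2. Measurement error models and calibration

Let $\mathcal A\subset\mathcal B\subset\mathcal C$ be the sets of genes measured by qRT-PCR, microarray and RNA-Seq, respectively, and label the genes in $\mathcal A$ by $1,\dots,n$.

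### 2.1. Single-lab scenario

Write $(W_{1j},W_{2j},W_{3j})=(X_j,Y_j,Z_j)$ for the three measurements of gene $j$, where available. The functional system is

$$
W_{ij}=\alpha_i+\beta_i\mu_j+\varepsilon_{ij},\qquad \alpha_1=0,\quad\beta_1=1. \tag{2.1}
$$

The levels $\mu_j$ are fixed, and the errors $\varepsilon_{ij}\sim N(0,\sigma_i^2)$ are mutually independent. As is implicit in SKZ, $\sigma_i^2>0$ and $\beta_2\beta_3\ne0$. The structural parameter is

$$
\boldsymbol\theta=(\alpha_2,\alpha_3,\beta_2,\beta_3,\sigma_1^2,\sigma_2^2,\sigma_3^2)^\top .
$$

We put $\tau_i=\sigma_i^2/\beta_i^2$ and $s=\tau_1\tau_2+\tau_1\tau_3+\tau_2\tau_3$.

### 2.2. Parameter estimation

**Structural parameters.** In terms of the sample means and covariances over $\mathcal A$, the estimates are

$$
\hat\beta_2=\frac{S_{yz}}{S_{xz}},\qquad \hat\beta_3=\frac{S_{yz}}{S_{xy}},\qquad \hat\alpha_i=\bar W_i-\hat\beta_i\bar X, \tag{2.2a}
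$$

$$
\hat\sigma_1^2=S_{xx}-\frac{S_{xy}S_{xz}}{S_{yz}},\quad
\hat\sigma_2^2=S_{yy}-\frac{S_{xy}S_{yz}}{S_{xz}},\quad
\hat\sigma_3^2=S_{zz}-\frac{S_{xz}S_{yz}}{S_{xy}}. \tag{2.2b}
$$

SKZ print $\hat\beta_2$ in the formula for $\hat\alpha_3$. This is a misprint, since that version is in general inconsistent. We use the divisor $n$ in the covariances; using $n-1$ changes neither proposition. For $n\geq4$, all denominators are nonzero almost surely.

**Proposition 1.** *Suppose that (2.1) holds and that*

$$
\frac1n\sum_{j=1}^n\mu_j\to\bar\mu,\qquad \frac1n\sum_{j=1}^n(\mu_j-\bar\mu)^2\to\Delta\in(0,\infty). \tag{2.3}
$$

*Then $\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{D}N(\mathbf 0,\Gamma_{\boldsymbol\theta})$, where*

$$
\Gamma_{\boldsymbol\theta}=\Lambda
\begin{pmatrix}
M+\bar\mu^2V&-\bar\mu V&-\bar\mu K\\
-\bar\mu V&V&K\\
-\bar\mu K^\top&K^\top&G
\end{pmatrix}\Lambda,\qquad
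\Lambda=\operatorname{diag}(\beta_2,\beta_3,\beta_2,\beta_3,1,\beta_2^2,\beta_3^2).
$$

*The blocks are*

$$
M=\begin{pmatrix}\tau_1+\tau_2&\tau_1\\ \tau_1&\tau_1+\tau_3\end{pmatrix},\qquad
V=\frac M\Delta+\frac1{\Delta^2}\begin{pmatrix}\tau_3(\tau_1+\tau_2)&\tau_2\tau_3\\ \tau_2\tau_3&\tau_2(\tau_1+\tau_3)\end{pmatrix},
$$

$$
K=\frac1\Delta\begin{pmatrix}
\tau_3(\tau_1+\tau_2)&-\tau_3(\tau_1+\tau_2)&\tau_3(\tau_1-\tau_2)\\
\tau_2(\tau_1+\tau_3)&\tau_2(\tau_1-\tau_3)&-\tau_2(\tau_1+\tau_3)
\end{pmatrix},
$$

*and the $3\times3$ matrix $G$ with $G_{ii}=2\tau_i^2+s$ and $G_{ik}=2\tau_i\tau_k-s$ for $i\ne k$.*

The proof is in Section S.1. Spreading out the levels in $\mathcal A$ improves the slopes, but has no first order effect on the variance estimates. The block $G$ is the same as for Grubbs's estimates with known slopes.

**Incidental parameters.** Fix a gene $j$, which either belongs to $\mathcal A$ or stays outside $\mathcal A$ as $n$ grows. Let $I$ be the set of platforms that measure it. Thus $I=\{1,2,3\}$, $\{2,3\}$ or $\{3\}$ for $j$ in $\mathcal A$, $\mathcal B-\mathcal A$ or $\mathcal C-\mathcal B$, respectively. Unmarked sums run over $I$.

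With $\hat\alpha_1=0$ and $\hat\beta_1=1$, the estimates $\hat\mu_j^{xyz}$, $\hat\mu_j^{yz}$ and $\hat\mu_j^z$ of SKZ all take the form

$$
\hat\mu_j=\sum\hat\kappa_i(W_{ij}-\hat\alpha_i)=\bar X+\sum\hat\kappa_i(W_{ij}-\bar W_i),\qquad
\hat\kappa_i=\frac{\hat\beta_i/\hat\sigma_i^2}{\sum_k\hat\beta_k^2/\hat\sigma_k^2}. \tag{2.4}
$$

Put $\gamma=(\sum1/\tau_i)^{-1}$. Let $w_i=\gamma/\tau_i$ for $i\in I$, and $w_i=0$ otherwise.

SKZ state their variance expansions with an approximation sign, and some interpretation is necessary. For $j\in\mathcal C-\mathcal B$, the conditional variance of $\hat\mu_j$ given the data in $\mathcal A$ is $\sigma_3^2S_{xy}^2/S_{yz}^2$. Given the $X$'s and $Y$'s, the denominator $S_{yz}$ is a nondegenerate normal variable. Hence $E\hat\mu_j^2=\infty$ for every $n$.

We therefore fix any $\lambda>\max_i|w_i/\beta_i|$, and let $\tilde\mu_j$ be the last expression for $\hat\mu_j$ in (2.4) with each $\hat\kappa_i$ truncated to $[-\lambda,\lambda]$.

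**Proposition 2.** *Suppose that (2.1) and (2.3) hold.*

(i) $\hat\mu_j\xrightarrow{D}N(\mu_j,\gamma)$.

(ii) *For every $p$, $\Pr(\tilde\mu_j\ne\hat\mu_j)=O(n^{-p})$. Moreover, $\operatorname{Var}(\tilde\mu_j)=\gamma+n^{-1}\omega+o(n^{-1})$, where*

$$
\omega=\tau_1+\gamma+(\mu_j-\bar\mu)^2v+\gamma(4v+q-\rho)+\Big(\frac{4\gamma^2}{\Delta}-2\gamma\Big)\mathbf 1_{\{j\in\mathcal A\}} \tag{2.5}
$$

*and*

$$
v=(w_2,w_3)V(w_2,w_3)^\top,\qquad
q=\frac s{\gamma^2}\Big\{\sum w_i^3-2\sum w_i^4+\Big(\sum w_i^2\Big)^2\Big\},
$$

$$
\rho=\frac{w_2(3\tau_1+\tau_2)(\Delta+\tau_3)+w_3(3\tau_1+\tau_3)(\Delta+\tau_2)}{\Delta^2}.
$$

The proof is in Section S.2. The three choices of $I$ give the constants $\gamma_{\mathcal A}$, $\gamma_{\mathcal B-\mathcal A}$ and $\gamma_{\mathcal C-\mathcal B}$ of SKZ. The term $(\mu_j-\bar\mu)^2v$ gives the quadratic dependence on the expression level that they describe.

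## 3. Discussion

The proof of Proposition 1 uses the levels only through their sample mean and variance. It needs no rate in (2.3) and no check of a Lindeberg condition, and it applies unchanged when the levels vary with $n$.

SKZ place their proofs and their expressions for $\Gamma_{\boldsymbol\theta}$ and $\omega$ in a supplement that we were unable to consult. Our formulas were derived independently and have not been compared with theirs. The matrix $\Gamma_{\boldsymbol\theta}$ is determined by the limit law, so it involves no convention. The coefficient $\omega$ does depend on what "first order" means. Formula (2.5) is the exact coefficient for the truncated estimate. If one merely linearizes in $\hat{\boldsymbol\theta}$ and treats $\hat{\boldsymbol\theta}$ as unbiased and independent of gene $j$, the coefficient is instead (S.9) below. The two differ by a constant that does not involve $\mu_j$.

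## Supplementary material

### S.1. Proof of Proposition 1

Put

$$
U_{ij}=\frac{W_{ij}-\alpha_i}{\beta_i}=\mu_j+e_{ij},\qquad e_{ij}\sim N(0,\tau_i).
$$

Let $U_i$, $e_i$ and $\mu$ be the corresponding vectors over $\mathcal A$. Write $\langle\cdot,\cdot\rangle$ for sample covariance, and set $S_{ik}=\langle U_i,U_k\rangle$ and $\Delta_n=\langle\mu,\mu\rangle$. By (2.3), $\Delta_n\to\Delta$. We work with

$$
a_i=(\hat\alpha_i-\alpha_i)/\beta_i,\qquad b_i=\hat\beta_i/\beta_i,\qquad t_i=\hat\sigma_i^2/\beta_i^2 .
$$

**Step 1: Three identities.** For $\{i,k\}=\{2,3\}$, (2.2a) reads $b_i=S_{ik}/S_{1k}$ and $a_i=\bar U_i-b_i\bar X$. Since $U_i-U_1=e_i-e_1$,

$$
b_i-1=\frac{\langle e_i-e_1,U_k\rangle}{S_{1k}},\qquad a_i=\bar e_i-\bar e_1-(b_i-1)\bar X. \tag{S.1}
$$

For $\{i,k,h\}=\{1,2,3\}$, (2.2b) reads

$$
t_i=\frac1{S_{kh}}\det\begin{pmatrix}S_{ii}&S_{ih}\\S_{ki}&S_{kh}\end{pmatrix}.
$$

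Subtract the second row from the first, and then the second column from the first. This gives

$$
t_i=\langle e_i-e_k,\,e_i-e_h\rangle-\frac{\langle e_i-e_k,U_h\rangle\,\langle e_i-e_h,U_k\rangle}{S_{kh}}. \tag{S.2}
$$

**Step 2: One orthogonal transformation.** For large $n$ we have $\Delta_n>0$. Choose an orthogonal matrix $H$ whose first two rows are the unit vectors along $(1,\dots,1)$ and along the centered $\mu$. The entries $g_{ir}$ of the vectors $He_i$ are again independent $N(0,\tau_i)$ variables, and

$$
\sqrt n\,\bar e_i=g_{i1},\qquad \sqrt n\,\langle\mu,e_i\rangle=\sqrt{\Delta_n}\,g_{i2},\qquad \langle e_i,e_k\rangle=\frac1n\sum_{r=2}^ng_{ir}g_{kr}. \tag{S.3}
$$

In the last expression, the term $r=2$ contributes $O_p(n^{-1})$. The remaining terms are i.i.d. and independent of all the $g_{i1}$ and $g_{i2}$. The six products $g_{ir}g_{kr}$, $i\le k$, are uncorrelated, with means $\delta_{ik}\tau_i$ and variances $(1+\delta_{ik})\tau_i\tau_k$. The central limit theorem therefore gives, jointly,

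$$
\sqrt n\,\big(\bar e_i,\ \langle\mu,e_i\rangle,\ \langle e_i,e_k\rangle-\delta_{ik}\tau_i\big)\xrightarrow{D}(A_i,\ B_i,\ C_{ik}). \tag{S.4}
$$

Here $C_{ik}=C_{ki}$, and the twelve limits are **independent** centered normal variables with

$$
\operatorname{Var}A_i=\tau_i,\qquad \operatorname{Var}B_i=\Delta\tau_i,\qquad \operatorname{Var}C_{ik}=(1+\delta_{ik})\tau_i\tau_k .
$$

**Step 3: Substitution.** By (S.4), $\bar X\to\bar\mu$ and $S_{kh}\to\Delta$ in probability for $k\neq h$. Both factors in the numerator of (S.2) are $O_p(n^{-1/2})$, so the fraction is $O_p(n^{-1})$. Slutsky's theorem applied to (S.1) and (S.2) now yields

$$
\sqrt n\,(a_i,\ b_i-1,\ t_i-\tau_i)\xrightarrow{D}(A_i-A_1-\bar\mu P_i,\ P_i,\ Q_i)
$$

jointly for all seven coordinates, where

$$
\begin{aligned}
\Delta P_2&=B_2-B_1-C_{13}+C_{23}, &\qquad Q_1&=C_{11}-C_{12}-C_{13}+C_{23},\\
\Delta P_3&=B_3-B_1-C_{12}+C_{23}, & Q_2&=C_{22}-C_{12}+C_{13}-C_{23},\\
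&& Q_3&=C_{33}+C_{12}-C_{13}-C_{23}.
\end{aligned} \tag{S.5}
$$

The covariance of any two of these sums is the signed total of the variances of their common terms. Thus $\operatorname{Cov}(P)=V$, $\operatorname{Cov}(P,Q)=K$ and $\operatorname{Cov}(Q)=G$. The pair $(A_2-A_1,A_3-A_1)$ has covariance $M$ and is independent of $(P,Q)$. Multiplying by $\Lambda$ restores the original units and gives $\Gamma_{\boldsymbol\theta}$. ∎

### S.2. Proof of Proposition 2

Set $b_1=1$, $P_1=0$, $u_i=U_{ij}-\bar U_i$ and

$$
c_i=\beta_i\hat\kappa_i=\frac{b_i/t_i}{\sum_kb_k^2/t_k}.
$$

Then (2.4) becomes

$$
\hat\mu_j=\mu_j+\eta+R,\qquad \eta=\sum w_ie_{ij},\qquad R=\bar e_1-\sum w_i\bar e_i+\sum(c_i-w_i)u_i. \tag{S.6}
$$

Here $\eta\sim N(0,\gamma)$ exactly. By Proposition 1, $c_i\to w_i$ and hence $R\to0$ in probability. This proves (i). For (ii), we evaluate the terms of

$$
\operatorname{Var}(\eta+R)=\gamma+\operatorname{Var}R+2E(\eta R). \tag{S.7}
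$$

**Truncation.** Let $S=(S_{ik})$ and $\Sigma_n=(\Delta_n+\delta_{ik}\tau_i)$, and let $\Sigma=\lim\Sigma_n$. Normalized sums of centered i.i.d. variables with all moments finite are bounded in every $L^p$, by the Marcinkiewicz–Zygmund inequality. By (S.3), the same is therefore true of $\sqrt n(S-\Sigma_n)$.

The $b_i$ and $c_i$ are rational functions of $S$, equal to $1$ and $w_i$ at $\Sigma_n$. Choose a closed ball $\mathcal N$ about $\Sigma$ near which they are smooth and no truncation occurs. Markov's inequality gives $\Pr(S\notin\mathcal N)=O(n^{-p})$ for every $p$, which proves the first assertion of (ii).

Now redefine $b_i$ and $c_i$ outside $\mathcal N$ so that they are smooth and compactly supported. By the Cauchy–Schwarz inequality, the resulting variance (S.7) differs from $\operatorname{Var}(\tilde\mu_j)$ by $o(n^{-1})$. For the same reason, the algebraic identities used below, which hold on $\mathcal N$, hold in expectation up to $o(n^{-1})$. The new functions are Lipschitz, so $\sqrt n(b_i-1)$, $\sqrt n(c_i-w_i)$ and $\sqrt nR$ are bounded in every $L^p$. Their moments consequently converge along with their distributions.

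**The variance of $R$.** Put $\bar P=\sum w_iP_i$ and $\tilde Q_i=Q_i/\tau_i-\sum_kw_kQ_k/\tau_k$. Differentiating $\log c_i$ with respect to $(b,t)$ gives

$$
\sqrt n(c_i-w_i)\xrightarrow{D}D_i=w_i(P_i-2\bar P-\tilde Q_i),\qquad \sum D_i=-\bar P. \tag{S.8}
$$

The errors of gene $j$ are asymptotically independent of the statistics in (S.4). This is immediate if $j\notin\mathcal A$. If $j\in\mathcal A$, replacing these errors by independent copies changes those statistics by $o_p(1)$. Hence

$$
\sqrt nR\xrightarrow{D}A_1-\sum w_iA_i-(\mu_j-\bar\mu)\bar P+\sum D_ie_{ij},
$$

with the $e_{ij}$ independent of $(A,P,Q)$. It follows that

$$
n\operatorname{Var}R\to\tau_1+\gamma-2\gamma\mathbf 1_{\{j\in\mathcal A\}}+(\mu_j-\bar\mu)^2v+\sum\tau_iED_i^2. \tag{S.9}
$$

**The cross term.** We use Gaussian integration by parts [Stein (1981)]: if $e\sim N(0,\tau)$ and $f,f'$ are continuous with polynomial growth, then $E\{ef(e)\}=\tau Ef'(e)$. Let $\partial=\sum\partial/\partial e_{ij}$. Since $w_i\tau_i=\gamma$,

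$$
E(\eta R)=\gamma E(\partial R),\qquad
\partial R=\big(1-n^{-1}\mathbf 1_{\{j\in\mathcal A\}}\big)\Big(\sum c_i-1\Big)+\sum u_i\,\partial c_i. \tag{S.10}
$$

Consider the first term of $\partial R$. For $\{i,k\}=\{2,3\}$, the variable $S_{1k}(b_i-1)=S_{23}-S_{1k}$ has mean zero. Writing $S_{1k}=\Delta_n+(S_{1k}-\Delta_n)$, we obtain

$$
nE(b_i-1)\to-\frac{E\{P_i(B_1+B_k+C_{1k})\}}{\Delta}=\frac{\tau_1(\Delta+\tau_k)}{\Delta^2}=:m_i .
$$

Set $m_1=0$. The identity $\sum c_ib_i=1$ gives

$$
\sum c_i-1=-\sum w_i(b_i-1)-\sum(c_i-w_i)(b_i-1),
$$

and therefore

$$
nE\Big(\sum c_i-1\Big)\to-\sum w_im_i-\sum E(D_iP_i). \tag{S.11}
$$

The second term of $\partial R$ vanishes if $j\notin\mathcal A$. If $j\in\mathcal A$, then $n\,\partial S_{ik}=u_i+u_k$. At $\Sigma$, the derivatives of $b_i$ and $t_i$ in the direction $(u_i+u_k)_{i,k}$ are $(u_i-u_1)/\Delta$ and $0$. With $\bar u=\sum w_iu_i$, the derivative of $c_i$ is thus $w_i(u_i+u_1-2\bar u)/\Delta$, as in (S.8). Since $u_i\to\mu_j-\bar\mu+e_{ij}$ in every $L^p$,

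$$
nE\sum u_i\,\partial c_i\to\frac1\Delta\lim E\Big(\sum w_iu_i^2+u_1\bar u-2\bar u^2\Big)=\frac{3\gamma+\gamma-2\gamma}{\Delta}=\frac{2\gamma}{\Delta}. \tag{S.12}
$$

**Collecting terms.** Completing the square and using $\sum w_i\tilde Q_i=0$, we have

$$
\sum(\tau_iD_i^2-2\gamma D_iP_i)=\gamma\sum w_i\{(2\bar P+\tilde Q_i)^2-P_i^2\}
=\gamma\Big(4\bar P^2+\sum w_i\tilde Q_i^2-\sum w_iP_i^2\Big).
$$

The entries of $V$ and $G$ give

$$
E\bar P^2=v,\qquad \sum w_iE\tilde Q_i^2=q,\qquad \sum w_i(EP_i^2+2m_i)=\rho .
$$

Substituting (S.9)–(S.12) into (S.7) yields (2.5). ∎
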